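\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bn}{\mathbf{n}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\TV}{TV}

\title{Unsupervised Domain Adaptation Under Hidden Confounding:\\
Minimax Rates and the Cost of Equal-Sized Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative Invariance predicts a response in an unlabelled environment by learning, from labelled sources, a causal coefficient and an invariant covariance between covariates and noise. We determine how well any method can predict when the sources and the test environment are independent draws from an unknown distribution. The model is linear and Gaussian, with $p\ge2$ covariates, bounded parameters and well-conditioned covariance matrices. The test covariate law is given, and identifiability is not assumed. With $Z$ sources of $n\ge2$ observations each, the minimax excess mean squared error is of order $\min\{1,\,1/Z+p/(n\sqrt Z)\}$. Hence the best equal split of $N\ge2p$ labelled observations gives the rate $(p/N)^{2/3}$. Unequal splits do polynomially better. Over all sample sizes fixed in advance, the optimal rate is $\{p+\log(N/p)\}\log(N/p)/N$, and it is attained by sizes that decay roughly as in Zipf's law. Upper and lower bounds agree up to absolute constants.

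\medskip\noindent\emph{Key words:} Domain Adaptation; Hidden Confounding; Minimax Lower Bounds; Study Design.
\end{abstract}

\section{Introduction}

When hidden variables act on both the covariates and the response, the best predictor in one hospital need not be the best in the next. Under \emph{inner-product invariance} \citep{cd}, two vectors nevertheless stay fixed: the causal coefficient $\beta_*$, and the covariance $K_*$ between the covariates and the response noise. \citet{gi} observed that, in the Gaussian case, these vectors and the test covariate law determine the optimal test predictor. Their method, Generative Invariance (GI), identifies both vectors when the covariate means of the $Z$ sources span $\R^p$, which forces $Z\ge p$. With $n$ observations per source, their error bound for $\beta_*$ is a multiple of $\sqrt{p/n}$ that grows as the means approach linear dependence. They end by suggesting that the sources be viewed as draws from a common prior. A sequel places a Gaussian prior on the means and studies posterior contraction under identifiability \citep{bgi}.

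This article takes up that suggestion with a prior that is unknown and has no parametric form. It asks how small the test error of \emph{any} method can be. A study has two resources, the number of sources and their sizes, and we also ask how a labelling budget should be divided between them. Equal sizes are a harmless notational convention in \citet{gi}. As a sampling plan they turn out to be polynomially suboptimal.

Earlier work falls into two groups. The first treats a fixed collection of environments. The moment equations that we use are those of \citet{cd} and \citet{long}, and \citet{kostin} study worst-case risk when the environments do not identify the parameters. The second group treats environments as many weak instruments. For a scalar effect, consistency is possible when the concentration parameter outgrows the square root of the number of instruments \citep{chao}, and impossible when their ratio stays bounded \citep{ms}. This is the origin of the factor $\sqrt Z$ below. \citet{wei} give finite-sample bounds for a scalar effect with instrument strength bounded below. Regularized and cross-fold estimators for many small experiments are developed by \citet{pe}, \citet{bkl} and \citet{schur}. To our knowledge, neither group gives a minimax rate for the test risk in terms of dimension, number of sources and sample sizes, or determines the best sample sizes.

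Our results concern the bounded Gaussian model of Section~\ref{sec:setup}, with $p\ge2$ and a known test covariate law. They are as follows.
\begin{itemize}
\item We prove a lower bound for every sequence of source sizes (Theorem~\ref{thm:lower}). It holds even if the prior is known.
\item For $Z$ sources of equal size $n\ge2$, the minimax excess risk has order $\min\{1,\,1/Z+p/(n\sqrt Z)\}$ (Theorem~\ref{thm:bal}). Prediction therefore needs neither identifiability nor $p$ sources. On the other hand, the rate $p/(nZ)$ of unconfounded regression is unattainable as $Z$ grows.
\item With $N\ge2p$ labels, the best equal split has risk of order $(p/N)^{2/3}$. The best split fixed in advance has risk of order $\{p+\log(N/p)\}\log(N/p)/N$ (Theorem~\ref{thm:opt}). The logarithms are necessary.
\end{itemize}

Several tools are borrowed. Multiplying moments from independent folds is the jackknife IV idea \citep{jive}, used in stochastic gradient form by \citet{chen}. Our recursion is a weighted online Newton step \citep{hazan}. Dividing effort geometrically among scales goes back to \citet{levin} and to multilevel Monte Carlo \citep{giles,rhee}; see \citet{hu} for its use in stochastic optimization. One lower bound uses sparse mixtures as in \citet{ingster}. The ingredients specific to this problem are covariance shifts that a small source can barely use to learn $\beta_*$, and a nested selection of the moment equations that a source of a given size can afford to use.

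\subsection{Structure of the paper}
Section~\ref{sec:setup} defines the model and the risk. Section~\ref{sec:lower} states the lower bounds. Section~\ref{sec:est} builds the estimators, and Section~\ref{sec:rates} combines the two sides. Longer proofs are in Appendices~\ref{app:lower} and~\ref{app:upper}.

\section{Notation and setup}\label{sec:setup}

Throughout, $p\ge2$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|v\|_A^2=v^TAv$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants.

An environment is a pair $(\mu,\Sigma)$. Its observations are independent copies of $(X,Y)\in\R^p\times\R$, where
\begin{equation}\label{model}
Y=\beta_*^TX+\varepsilon_Y,\qquad
\begin{pmatrix}X\\ \varepsilon_Y\end{pmatrix}\sim
\mathcal N\left(\begin{pmatrix}\mu\\0\end{pmatrix},
\begin{pmatrix}\Sigma&K_*\\K_*^T&\sigma_Y^2\end{pmatrix}\right).
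\end{equation}
Environment $0$ is the test environment and $1,\dots,Z$ are the sources. We make two assumptions.
\begin{itemize}
\item[(A1)] The parameters $\gamma_*=(\beta_*,K_*)$ and $\sigma_Y^2\le2$ are common to all environments, and $\gamma_*$ lies in $\Xi=\{(\beta,K):\|\beta\|\le1,\ \|K\|\le1\}$.
\item[(A2)] The pairs $(\mu_z,\Sigma_z)$, $z=0,\dots,Z$, are i.i.d.\ from a law $\Pi$ under which, almost surely,
\[
\|\mu\|\le1,\qquad \tfrac12I\preceq\Sigma\preceq2I,\qquad K_*^T\Sigma^{-1}K_*<\sigma_Y^2 .
\]
\end{itemize}
The last inequality is the causal Mahalanobis condition of \citet{gi}. Nothing is assumed about the diversity of the environments.

A \emph{design} is a vector $\bn=(n_1,\dots,n_Z)$ of positive integers, fixed in advance. We observe $n_z$ labelled pairs from source $z$. The design is \emph{balanced} if all the $n_z$ are equal. For $\gamma=(\beta,K)$, the GI predictor is
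\[
f_\gamma(x;\mu,\Sigma)=\beta^Tx+K^T\Sigma^{-1}(x-\mu).
\]
At $\gamma=\gamma_*$ it is the conditional mean of $Y$ given $X=x$ in environment $(\mu,\Sigma)$. Like the GI generator, our predictors may use $(\mu_0,\Sigma_0)$; Remark~\ref{rem:unl} covers their estimation. The minimax excess mean squared error of a design is
\[
R(\bn)=\inf_{\hat f}\ \sup_{\gamma_*,\sigma_Y^2,\Pi}\
\E\big\{\hat f(X_0;\mu_0,\Sigma_0)-f_{\gamma_*}(X_0;\mu_0,\Sigma_0)\big\}^2 .
\]
The infimum is over all, possibly randomized, functions $\hat f$ built from the labelled data. The supremum is over (A1)--(A2). The expectation averages over the environments, the training data and a fresh test covariate $X_0$.

\section{Limits of Generative Invariance}\label{sec:lower}

A covariance shift can be hard to learn from because it is rare or because it is weak. The following bound covers every compromise between the two. In it, $s$ is the squared size of the shift, and $D(s)$ is the effective number of sources large enough to exploit it.

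\begin{theorem}[Lower bound for every design]\label{thm:lower}
For every design $\bn$ and every $0<s\le1$,
\[
R(\bn)\ge\frac{c\,s}{1+D(s)},\qquad\text{where}\quad
D(s)=\sum_{z=1}^Z\min\Big\{1,\Big(\frac{n_zs}{p}\Big)^2\Big\}.
\]
\end{theorem}

\begin{corollary}\label{cor:lower}
(i) If $n_1=\dots=n_Z=n$, then $R(\bn)\ge c\min\{1,\,1/Z+p/(n\sqrt Z)\}$.

\noindent(ii) If $\sum_zn_z\le N$ and $N\ge2p$, then $R(\bn)\ge c\,(p/N)\log(N/p)$.
\end{corollary}

\begin{proof}
For (i), take first $s=1$, for which $D(s)\le Z$. Then take $s=\min\{1,p/(n\sqrt Z)\}$, for which $D(s)\le1$.

For (ii), let $\rho=\sup_{0<s\le1}s/\{1+D(s)\}$, so that $s/\rho\le1+D(s)$ on $(0,1]$. Integrate this inequality against $s^{-2}ds$ over $[p/N,1]$. Since $\int_0^\infty\min\{1,a^2s^2\}s^{-2}ds=2a$, we obtain $\rho^{-1}\log(N/p)\le3N/p$.
\end{proof}

Thus every dyadic scale of shifts needs its own share of the budget. In low dimension there is a further cost, because a rare shift must also stand out from the noise of the many unshifted sources.

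\begin{theorem}[Rare mean shifts]\label{thm:log}
If $\sum_zn_z\le N$ and $N\ge2$, then $R(\bn)\ge c\,(\log N)^2/N$.
\end{theorem}

\begin{remark}
Each proof fixes one $\Pi$ and takes $\sigma_Y^2=2$ and $\|K_*\|=1$, so knowing $\Pi$ and $\sigma_Y^2$ does not help. The hard instances are also additive interventions. Indeed, they can be generated as $X=\xi+A$ and $\varepsilon_Y=2K_*^T\xi$, with independent $\xi\sim\mathcal N(0,I/2)$ and $A\sim\mathcal N(\mu,\Sigma-I/2)$.

For $Z\ge p$, imposing the spanning condition of \citet{gi} does not help either. Replace each mean by $(1-t)\mu+tu$, with $u$ independent and uniform on the unit sphere. The means then span $\R^p$ almost surely, while the two quantities in Lemma~\ref{lem:assouad}, on which both proofs rest, are continuous at $t=0$.
\end{remark}

\section{Sequential Generative Invariance}\label{sec:est}

We now construct estimators that match these bounds. For an environment $(\mu,\Sigma)$, define
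\[
B=\begin{pmatrix}\mu^T&0\\ \Sigma+\mu\mu^T&I\end{pmatrix}\in\R^{(p+1)\times2p},
\qquad H=\E_\Pi\,B^TB .
\]
By (A2), $\|B\|\le5$. The matrix $H$ may be singular, but it controls the risk.

\begin{proposition}\label{prop:risk}
For every $\gamma$, the excess risk of $f_\gamma$ is at most $5\|\gamma-\gamma_*\|_H^2$.
\end{proposition}

\begin{proof}
Write $B(\gamma-\gamma_*)=(v_1,v_2)\in\R\times\R^p$. Then
$f_\gamma-f_{\gamma_*}=v_1+(v_2-v_1\mu)^T\Sigma^{-1}(x-\mu)$.
Its mean square in the environment is at most $v_1^2+2\|v_2-v_1\mu\|^2\le5v_1^2+4\|v_2\|^2$. Average over $\Pi$.
\end{proof}

A batch of $k$ observations from one source gives unbiased estimates of $B$ and of $B(\gamma-\gamma_*)$, namely
\[
\hat B=\frac1k\sum_{i=1}^k\begin{pmatrix}X_i^T&0\\X_iX_i^T&I\end{pmatrix},\qquad
\hat r=\frac1k\sum_{i=1}^k\begin{pmatrix}1\\X_i\end{pmatrix}(\beta^TX_i-Y_i)+\begin{pmatrix}0\\K\end{pmatrix}.
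\]

We visit the sources one at a time. An \emph{update rule} receives a $2p\times2p$ matrix $V\succeq I$ and a point $\gamma\in\Xi$. From the data of a fresh source it computes a matrix $\Delta\succeq0$ and a vector $g$. Start from $M_1=I$ and $\gamma_1=0$. For $t=1,\dots,T$, apply the rule at $(V,\gamma)=(M_t/t,\gamma_t)$ to obtain $(\Delta_t,g_t)$, and set
\begin{equation}\label{rec}
M_{t+1}=M_t+I+t\Delta_t,\qquad
\gamma_{t+1}=\arg\min_{\gamma\in\Xi}\big\|\gamma-\gamma_t+tM_{t+1}^{-1}g_t\big\|_{M_{t+1}} .
\end{equation}
Note that $M_t/t\succeq I$ at every step. The output is $\hat\gamma=\frac{2}{T(T+1)}\sum_{t=1}^Tt\gamma_t$.

\begin{proposition}\label{prop:rec}
Let $\eta>0$, $\alpha\ge0$ and $\kappa\ge1$. Suppose that for all $V\succeq I$ and $\gamma\in\Xi$, with $d=\gamma-\gamma_*$, the rule satisfies
\begin{align}
&0\preceq\Delta\preceq V,\tag{C1}\\
&\E\Delta\succeq\alpha H-\frac\kappa TV,\tag{C2}\\
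&\E\big(d^T\Delta d-2g^Td+g^TV^{-1}g\big)\le-\frac\eta2\|d\|_H^2+\frac\kappa T\big(1+\|d\|_V^2\big)+\frac{\kappa\alpha}p\tr(V^{-1}H).\tag{C3}
\end{align}
Then $\E\|\hat\gamma-\gamma_*\|_H^2\le C_\kappa/(\eta T)$, where $C_\kappa$ depends only on $\kappa$.
\end{proposition}

\subsection{Sources of equal size}
Let every source have $n\ge2$ observations. Put $T=Z$, $k=\lfloor n/2\rfloor$ and $a=k/p$. For a small absolute constant $c_0$, let
\[
\eta=c_0\min\{1,a/\sqrt Z\},\qquad \alpha=c_0\min\{1,a/Z\}\,1\{a\ge1\}.
\]
Compute $\hat B$ and $\hat r$ from two disjoint batches of size $k$, and return
\begin{equation}\label{rule1}
g=\eta\hat B^T\hat r,\qquad \Delta=\alpha\hat B^T\hat B\,1\{\|\hat B\|\le10\}.
\end{equation}

\begin{lemma}\label{lem:rule1}
Rule \eqref{rule1} satisfies (C1)--(C3) with an absolute constant $\kappa$.
\end{lemma}

\subsection{Sources of unequal size}
Rule \eqref{rule1} uses all $p+1$ moment equations of a source, including those that are mostly noise. The next rule assigns each equation to the smallest sample size at which it becomes visible.

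Fix an integer $L\ge1$. Put $T=2^L$ and $q=\lceil C_0(p+L)\rceil$, where $C_0$ is a large absolute constant, and let $\alpha=\eta$ be a small absolute constant. The rule has three steps.
\begin{enumerate}
\item Draw a level $\ell$ with $\PP(\ell=j)=2^{-j}$ for $j=1,\dots,L$, and request a source with $4q2^\ell$ observations. With the remaining probability $2^{-L}$, request nothing and return $(\Delta,g)=(0,0)$.
\item Set $P_0=0$. For $j=1,\dots,\ell$, compute $\hat B_j$ from a new batch of size $q2^j$. Let $Q_j$ be the orthogonal projection onto the span of the left singular vectors of $(I-P_{j-1})\hat B_jV^{-1/2}$ whose singular values exceed $2\cdot2^{-j/2}$. Put $P_j=P_{j-1}+Q_j$.
\item Compute $\hat B$ and $\hat r$ from two further batches of size $q2^\ell$. Return
\begin{equation}\label{rule2}
g=\eta2^\ell\hat B^TQ_\ell\hat r,\qquad
\Delta=\Delta^\circ1\{\Delta^\circ\preceq V\},\quad\text{where }\Delta^\circ=\eta2^\ell\hat B^TQ_\ell\hat B .
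\end{equation}
\end{enumerate}
The projections $Q_j$ are mutually orthogonal. The weight $2^\ell$ cancels the probability of the level, so that in expectation each selected equation is counted once.

\begin{lemma}\label{lem:rule2}
Rule \eqref{rule2} satisfies (C1)--(C3) with an absolute constant $\kappa$.
\end{lemma}

\section{Generative Invariance minimax rates}\label{sec:rates}

\begin{theorem}[Balanced designs]\label{thm:bal}
Under (A1)--(A2), for all $p\ge2$, $n\ge2$ and $Z\ge1$,
\[
R(n,\dots,n)\asymp\min\Big\{1,\ \frac1Z+\frac p{n\sqrt Z}\Big\}.
\]
\end{theorem}

\begin{proof}
The lower bound is Corollary~\ref{cor:lower}(i). By Propositions~\ref{prop:risk} and~\ref{prop:rec} and Lemma~\ref{lem:rule1}, the predictor $f_{\hat\gamma}$ has risk at most $C/(\eta Z)\le C\{1/Z+p/(n\sqrt Z)\}$. Its risk is also at most $C$, because $\hat\gamma\in\Xi$.
\end{proof}

In particular, risk $O(\epsilon)$ is achieved with $\lceil1/\epsilon\rceil$ sources of size $\lceil p/\sqrt\epsilon\,\rceil$, for any $0<\epsilon\le1$. The number of sources does not depend on $p$. At the other extreme, two observations per source suffice for a vanishing risk exactly when $Z/p^2\to\infty$.

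\begin{theorem}[Best use of a labelling budget]\label{thm:opt}
Under (A1)--(A2), for all $p\ge2$ and $N\ge2p$,
\[
\min_{\substack{\bn\ \mathrm{balanced}\\ \sum n_z\le N}}R(\bn)\asymp\Big(\frac pN\Big)^{2/3},
\qquad
\min_{\sum n_z\le N}R(\bn)\asymp\frac{\{p+\log(N/p)\}\log(N/p)}N .
\]
In both minima the number of sources is free.
\end{theorem}

\begin{proof}
For a balanced design, $1/Z+p/(n\sqrt Z)\ge1/Z+p\sqrt Z/N\ge(p/N)^{2/3}$. Corollary~\ref{cor:lower}(i) therefore gives the first lower bound. Theorem~\ref{thm:bal} matches it at $Z=\lfloor(N/p)^{2/3}\rfloor$ and $n=\lfloor N/Z\rfloor$. The second lower bound follows from Corollary~\ref{cor:lower}(ii) and Theorem~\ref{thm:log}.

For the second upper bound, fix $L$ and use the design with
\begin{equation}\label{zipf}
m_j=2^{L-j+1}+2L\ \text{ sources of size }\ 4q2^j,\qquad j=1,\dots,L .
\end{equation}
Its total size is at most $N_L=24qL2^L$. Draw the $T=2^L$ levels of rule \eqref{rule2} in advance. If no level $j$ is requested more than $m_j$ times, run \eqref{rec} with a different source for each request. Otherwise output $\hat\gamma=0$.

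The number of requests for level $j$ is binomial with mean $2^{L-j}$. By Chernoff's bound, it exceeds $m_j$ with probability at most $\exp\{(e-1)2^{L-j}-m_j\}\le e^{-2L}$. So the procedure fails with probability at most $Le^{-2L}\le2^{-L}$. Given levels for which it does not fail, its output has the same law as with an unlimited supply of sources. Propositions~\ref{prop:risk} and~\ref{prop:rec} and Lemma~\ref{lem:rule2} now bound the risk by $C2^{-L}$.

If $N<N_1$, then $N\le Cp$ and the claimed rate is at least $c$, so the zero predictor suffices. Otherwise take the largest $L$ with $N_L\le N$. Then $2^L\le N/p$ and $N<N_{L+1}\le C(p+L)L2^L$, which gives the claim.
\end{proof}

Apart from $2L$ spare sources per level, doubling the size in \eqref{zipf} halves the number of sources, as in Zipf's law. The few large sources reveal shifts that are common but weak. The many small ones reveal shifts that are strong but rare.

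\begin{remark}\label{rem:unl}
Suppose that $(\mu_0,\Sigma_0)$ is replaced by $n_0\ge p$ unlabelled observations independent of $X_0$. Plug their mean and covariance into $f_{\hat\gamma}$, after clipping the eigenvalues to $[1/2,2]$. Clipping at most doubles the operator-norm error. Since $\|\hat K\|\le1$, the prediction changes in mean square by at most $C\,\E(\|\hat\mu_0-\mu_0\|^2+\|\hat\Sigma_0-\Sigma_0\|^2)\le Cp/n_0$. So the upper bounds acquire an additive term $Cp/n_0$, and the lower bounds remain valid.
\end{remark}

\section{Conclusions}

In the bounded Gaussian model with exchangeable environments, the guarantees of Generative Invariance can be improved in two ways. The spanning condition can be dropped for the purpose of prediction, and the risk can be brought within logarithmic factors of the unconfounded rate $p/N$. The second improvement is impossible with sources of equal size, whatever the estimator. No design fixed in advance removes the logarithms.

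Some questions remain open. We have determined $R(\bn)$ for balanced designs with $n\ge2$, and its minimum over all designs, but not its order for each individual design. Our lower bounds also do not cover studies in which the size of a source is chosen after some of its data have been seen.

\appendix

\section{Proofs of the lower bounds}\label{app:lower}

Both proofs use the following form of Assouad's lemma.

\begin{lemma}\label{lem:assouad}
Fix $\Pi$, and let $\nu$ be the law of $(X_0,\mu_0,\Sigma_0)$. Consider admissible parameters indexed by the vertices $b$ of an $r$-dimensional cube, with regression functions $f_b$ and training-data laws $\PP_b$. Suppose that $\|f_b-f_{b'}\|^2_{L^2(\nu)}\ge wh/r$ whenever $b$ and $b'$ differ in $h$ coordinates. Suppose also that $\TV(\PP_b,\PP_{b'})\le v$ whenever $h=1$. Then $R(\bn)\ge w(1-v)/8$.
\end{lemma}

\begin{proof}
Given $\hat f$, let $f_{\hat b}$ be the closest $f_b$ in $L^2(\nu)$. Then $\|f_{\hat b}-f_b\|\le2\|\hat f-f_b\|$ for every $b$. By \citet[Theorem 2.12]{tsy}, there is a vertex at which $\hat b$ has at least $r(1-v)/2$ wrong coordinates in expectation.
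\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\paragraph{Construction.}
Let $p_1=\lfloor p/2\rfloor$ and $p_2=p-p_1$, so that $p/3\le p_1\le p_2\le2p_1$. Write $X=(U,W)\in\R^{p_1}\times\R^{p_2}$. For a small absolute constant $c_1\le1/4$, put
\[
\delta=c_1s,\qquad \tau^2=\delta/p_1,\qquad \pi=\frac1{2\{1+D(s)\}} .
\]
For $b\in\{\pm p_2^{-1/2}\}^{p_2}$, take $\beta_*=(0,b)$, $K_*=(0,-b)$ and $\sigma_Y^2=2$. All means are zero. For $G\in\R^{p_2\times p_1}$ define
\[
\Sigma_G=FF^T,\qquad F=\begin{pmatrix}I&0\\G&\sqrt{1-\delta}\,I\end{pmatrix}.
\]
Under $\Sigma_G$ we have $W=GU+\xi$, where $U\sim\mathcal N(0,I)$ and $\xi\sim\mathcal N(0,(1-\delta)I)$ are independent. For every $G$, $K_*^T\Sigma_G^{-1}K_*=1/(1-\delta)<2$. If $\|G\|\le1/8$, the singular values of $F$ lie in $[\sqrt3/2-1/8,\,9/8]$, so $\frac12I\preceq\Sigma_G\preceq2I$.

Define $\Pi$ as follows. With probability $\pi$ the environment is \emph{active} and draws $G$ with i.i.d.\ $\mathcal N(0,\tau^2)$ entries. It uses $\Sigma_G$ if it is active and $\|G\|\le1/8$. In all other cases it uses $\Sigma=I$. This law does not depend on $b$ and satisfies (A2). When $\Sigma=I$ we have $(X,Y)\sim\mathcal N(0,I_{p+1})$ and $f_b=0$, whatever $b$ is.

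By \citet[Corollary 5.35]{ver}, $\|G\|\le\tau(\sqrt{p_1}+\sqrt{p_2}+t)$ with probability at least $1-2e^{-t^2/2}$. For small $c_1$, $\tau(\sqrt{p_1}+\sqrt{p_2})\le1/16$. Taking $t=1/(16\tau)$ gives
\begin{equation}\label{tail}
\PP(\|G\|>1/8)\le2e^{-1/(512\tau^2)}\le C\tau^4 .
\end{equation}

\paragraph{Separation.}
Under $\Sigma_G$,
\[
f_b=b^TW-\frac{b^T\xi}{1-\delta}=b^TGU-\frac{\delta}{1-\delta}\,b^T\xi .
\]
With $u=b-b'$, the mean square of $f_b-f_{b'}$ in that environment is thus at least $\|G^Tu\|^2$. We have $\E\|G^Tu\|^2=\delta\|u\|^2$ and $\E\|G^Tu\|^4\le3\delta^2\|u\|^4$. For small $c_1$, Cauchy--Schwarz and \eqref{tail} give
\[
\|f_b-f_{b'}\|_{L^2(\nu)}^2\ge\pi\,\E\big[\|G^Tu\|^21\{\|G\|\le1/8\}\big]\ge\tfrac12\pi\delta\|u\|^2 .
\]
So the first hypothesis of Lemma~\ref{lem:assouad} holds with $r=p_2$ and $w=2\pi\delta$.

\paragraph{Information in one active source.}
Consider $n$ observations from an active source that uses $\Sigma_G$ regardless of $\|G\|$. Then
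\[
\begin{pmatrix}W_i\\Y_i\end{pmatrix}=\begin{pmatrix}I\\b^T\end{pmatrix}GU_i+\begin{pmatrix}\xi_i\\b^T\xi_i+\varepsilon_{Y,i}\end{pmatrix}.
\]
The last vector is independent of $G$ and of $U_1,\dots,U_n$. Since $\Cov(\xi_i,\varepsilon_{Y,i})=-b$ and $\|b\|=1$, its covariance is $I-\delta\Lambda_b$, where
\[
\Lambda_b=\begin{pmatrix}I&b\\b^T&1\end{pmatrix},\qquad 0\preceq\Lambda_b\preceq2I .
\]
Let $\Gamma=(U_i^TU_j)_{i,j\le n}$. Condition on the $U_i$ and integrate out $G$. The stacked pairs $(W_i,Y_i)$ are then centred Gaussian with covariance
\[
S_b=I+\tau^2(\Gamma-p_1I_n)\otimes\Lambda_b\succeq(1-2\delta)I\succeq\tfrac12I .
\]
The factor $1-\delta$ in $\Sigma_G$ was chosen so that $\Gamma$ appears here centred. The conditional Kullback--Leibler divergence between $b$ and $b'$ is at most its symmetrized version, which equals
\[
\tfrac12\tr\{S_{b'}^{-1}(S_b-S_{b'})S_b^{-1}(S_b-S_{b'})\}\le2\|S_b-S_{b'}\|_F^2 .
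\]
For neighbouring vertices, $\|\Lambda_b-\Lambda_{b'}\|_F^2=8/p_2$. Also $\E\|\Gamma-p_1I_n\|_F^2=p_1n(n+1)$, and the law of the $U_i$ does not depend on $b$. So the divergence contributed by the source is at most $32n^2\tau^4$.

\paragraph{All sources.}
Let $J$ be the set of active sources; its law does not depend on $b$. The sum $\sum_{z\in J}\min\{1,(n_zs/p)^2\}$ has mean $\pi D(s)<1/2$, so it is below $1$ with probability at least $1/2$. In that case no minimum equals $1$. Since $\tau^2\le3c_1s/p$, it follows that
\[
|J|\tau^4\le\sum_{z\in J}n_z^2\tau^4\le9c_1^2 .
\]
Condition on such a $J$. By \eqref{tail}, dropping the restriction $\|G\|\le1/8$ changes each data law by at most $Cc_1^2$ in total variation. Without the restriction, neighbouring vertices have divergence at most $288c_1^2$. By Pinsker's inequality, their conditional total variation distance is at most $12c_1+Cc_1^2\le1/2$ for small $c_1$.

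Averaging over $J$ gives $\TV(\PP_b,\PP_{b'})\le3/4$. Lemma~\ref{lem:assouad} yields $R(\bn)\ge\pi\delta/16$, as required. \qed

\subsection{Proof of Theorem \ref{thm:log}}

Put $\epsilon=(\log N)^2/(3072N)$ and $\lambda=\log(1/\epsilon)$. Then $\epsilon\le N^{-1/2}$, so $\lambda\ge\frac12\log N$. For $\pi\in[\epsilon,\sqrt\epsilon]$ to be chosen, let $s=\epsilon/\pi\le1$. Under $\Pi$, let $\Sigma=I$, let $\mu=\pm\sqrt s\,e_1$ with probability $\pi/2$ each, and let $\mu=0$ otherwise. For $b=\pm1$, take $\beta_*=be_1$, $K_*=-be_1$ and $\sigma_Y^2=2$. Then
\[
(X,Y)\sim\mathcal N\big((\mu,\,be_1^T\mu),I_{p+1}\big),\qquad f_b=be_1^T\mu,\qquad \|f_1-f_{-1}\|_{L^2(\nu)}^2=4\epsilon .
\]

Compare the law of source $z$ with that of $n_z$ standard Gaussian vectors. Their total variation distance is at most $\pi$, and their $\chi^2$ divergence equals $\pi^2\{\cosh(2n_zs)-1\}$. Hence their squared Hellinger distance, $\int(\sqrt{dP}-\sqrt{dQ})^2$, is at most
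\[
h_z(\pi)=\min\big\{2\pi,\ \pi^2[\cosh(2n_z\epsilon/\pi)-1]\big\}.
\]
If $\pi\ge8n_z\epsilon/\lambda$, then $x=2n_z\epsilon/\pi\le\lambda/4$. In that case $\cosh x-1\le xe^x\le x\epsilon^{-1/4}$, so $h_z(\pi)\le2n_z\pi\epsilon^{3/4}$. For smaller $\pi$ we use $h_z(\pi)\le2\pi$. Since $\epsilon^{1/4}\le4/\lambda$,
\[
\int_\epsilon^{\sqrt\epsilon}h_z(\pi)\frac{d\pi}\pi\le\frac{16n_z\epsilon}\lambda+2n_z\epsilon^{5/4}\le\frac{24n_z\epsilon}\lambda .
\]
The interval has mass $\lambda/2$ under $d\pi/\pi$. So some $\pi$ satisfies $\sum_zh_z(\pi)\le48N\epsilon/\lambda^2\le1/16$.

Squared Hellinger distance is subadditive over products, and Hellinger distance dominates total variation. Thus $\PP_1$ and $\PP_{-1}$ are both within total variation $1/4$ of the same law. Lemma~\ref{lem:assouad} with $r=1$, $w=4\epsilon$ and $v=1/2$ gives $R(\bn)\ge\epsilon/4$. \qed

\section{Proofs of the upper bounds}\label{app:upper}

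Throughout this appendix $d=\gamma-\gamma_*$, so $\|d\|^2\le8$. We write $A=BV^{-1/2}$, so that $\|A\|\le5$ and $\E\|A\|_F^2=\tr(V^{-1}H)$.

\subsection{Auxiliary moment bounds}

\begin{lemma}\label{lem:mom}
Condition on the environment. Let $\hat B$ and $\hat r$ come from independent batches of size $k$, and let $Q$ be a fixed orthogonal projection. Then $\E\hat B=B$, $\E\hat r=Bd$, $\Cov(\hat r)\preceq CI/k$, and
\begin{align}
\max\big\{\E\|Q\hat r\|^2,\ \E\|Q\hat Bd\|^2\big\}&\le\|QBd\|^2+C\rank(Q)/k,\label{m1}\\
\E\|V^{-1/2}\hat B^TQ\hat r\|^2&\le\E\|A^TQ\hat r\|^2+(Cp/k)\,\E\|Q\hat r\|^2 .\label{m2}
\end{align}
Moreover, for $t\ge1$ and $\omega=\sqrt{(p+t)/k}$,
\begin{equation}\label{m3}
\PP\big(\|\hat B-B\|>C\max\{\omega,\omega^2\}\big)\le e^{-t}.
\end{equation}
In particular, $\E\|\hat B-B\|^4\le C(p/k)^2$ when $k\ge p$.
\end{lemma}

\begin{proof}
The means follow from \eqref{model}. Unit linear forms in $(1,X)$ have bounded fourth moments, and so does $\beta^TX-Y$. By Cauchy--Schwarz, the covariances of $\hat r$, $\hat Bd$ and $\hat B^Ty$, for any unit vector $y$, are therefore at most $CI/k$. This gives \eqref{m1}. It also gives \eqref{m2} after conditioning on $\hat r$, because $\tr V^{-1}\le2p$.

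Up to zero columns, $\hat B-B$ is a submatrix of the error of the sample second-moment matrix of $(1,X)$. This vector has bounded sub-Gaussian norm, so \eqref{m3} is the bound of \citet[Remark 5.40]{ver}. The last claim follows by integrating \eqref{m3}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:rec}}

\paragraph{Step 1: the metric grows fast enough.}
Let $u_t=\alpha\,\E\tr(M_t^{-1}H)$. We claim that
\begin{equation}\label{ric}
t^2u_t\le C_\kappa p,\qquad t=1,\dots,T .
\end{equation}
This is trivial if $\alpha H=0$, so assume that every $u_t$ is positive. By (C1), $t\Delta_t\preceq M_t$. Since $(I+S)^{-1}\preceq I-S/2$ for $0\preceq S\preceq I$,
\[
M_{t+1}^{-1}\preceq(M_t+t\Delta_t)^{-1}\preceq M_t^{-1}-\tfrac12M_t^{-1}(t\Delta_t)M_t^{-1}.
\]
By (C2), the conditional mean of $t\Delta_t$ given the past is at least $t\alpha H-(\kappa/T)M_t$. Also $\tr\{(M_t^{-1}H)^2\}\ge\{\tr(M_t^{-1}H)\}^2/(2p)$. With $\lambda=1+\kappa/(2T)$, Jensen's inequality gives
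\[
u_{t+1}\le\lambda u_t-\frac{t\,u_t^2}{4p},\qquad\text{and hence}\qquad
\frac1{u_{t+1}}\ge\frac1{\lambda u_t}+\frac t{4p\lambda^2}.
\]
Iterating yields $1/u_t\ge\lambda^{-t}t(t-1)/(8p)$. As $\lambda^t\le e^{\kappa/2}$, this proves \eqref{ric} for $t\ge2$. For $t=1$, (C1) and (C2) at $V=I$ give $\alpha H\preceq(1+\kappa)I$, so $u_1\le2p(1+\kappa)$.

\paragraph{Step 2: descent.}
Let $d_t=\gamma_t-\gamma_*$, $V_t=M_t/t$ and $\phi_t=\E\|d_t\|_{M_t}^2$. Projection onto the convex set $\Xi$ does not increase the $M_{t+1}$-distance to $\gamma_*$, and $M_{t+1}\succeq M_t$. Therefore
\[
\|d_{t+1}\|_{M_{t+1}}^2\le\|d_t\|_{M_t}^2+\|d_t\|^2+t\big(d_t^T\Delta_td_t-2g_t^Td_t+g_t^TV_t^{-1}g_t\big).
\]
Take expectations, and apply (C3) and then \eqref{ric}:
\[
\phi_{t+1}+\frac{\eta t}2\E\|d_t\|_H^2
\le\Big(1+\frac\kappa T\Big)\phi_t+8+\kappa+\frac{\kappa t^2u_t}p
\le\Big(1+\frac\kappa T\Big)\phi_t+C_\kappa .
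\]
Since $\phi_1\le8$, it follows that $\phi_t\le C_\kappa T$ for all $t\le T$. Summing over $t$ then gives $\eta\sum_{t\le T}t\,\E\|d_t\|_H^2\le C_\kappa T$. The result follows from the convexity of $\|\cdot\|_H^2$. \qed

\subsection{Proof of Lemma \ref{lem:rule1}}

If $c_0\le1/100$, then $\Delta\preceq I\preceq V$, which is (C1).

Condition (C2) is trivial when $a<1$, so let $a\ge1$. The event $\|\hat B\|>10$ implies $\|\hat B\|\le2\|\hat B-B\|$. By Lemma~\ref{lem:mom}, $\E[\|\hat B\|^21\{\|\hat B\|>10\}]\le C/a$. Moreover $\E\hat B^T\hat B\succeq H$ and $\alpha/a\le1/Z$. Hence $\E\Delta\succeq\alpha H-(C/Z)I$, which gives (C2).

For (C3), independence of the batches gives $\E g^Td=\eta\|d\|_H^2$. By \eqref{m1} and $\alpha\le\eta$,
\[
\E d^T\Delta d\le\eta\|d\|_H^2+C/Z .
\]
Given the environment, $\E\|A^T\hat r\|^2\le25\|Bd\|^2+C\|A\|_F^2/k$. So \eqref{m1} and \eqref{m2} with $Q=I$ give
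\[
\E g^TV^{-1}g\le C\eta^2\Big\{\Big(1+\frac1a\Big)\|d\|_H^2+\frac{\tr(V^{-1}H)}{ap}+\frac1{a^2}\Big\}.
\]
We bound the three terms in turn.
\begin{itemize}
\item Since $\eta(1+1/a)\le2c_0$, the first is at most $\frac\eta2\|d\|_H^2$ for small $c_0$.
\item If $a\ge1$, then $\eta^2/a\le\alpha$, so the second is at most $C\alpha\tr(V^{-1}H)/p$. If $a<1$, then $\tr(V^{-1}H)\le50p$ shows that it is at most a multiple of the third.
\item Since $\eta^2/a^2\le1/Z$, the third is at most $C/Z$.
\end{itemize}
Adding these bounds proves (C3). \qed

\subsection{Proof of Lemma \ref{lem:rule2}}

Condition (C1) holds by definition. For the analysis, give the source all $L$ batches of step 2. Then $Q_1,\dots,Q_L$ are defined and independent of $\ell$, and the law of $(\Delta,g)$ is unchanged.

Let $\mathcal G$ be the event that $\|\hat B_j-B\|\le2^{-j/2}$ for all $j\le L$. Let $\mathcal G'$ be the event that $\|\hat B-B\|\le2^{-\ell/2}$ in step 3, or that no source is requested. By \eqref{m3}, if $C_0$ is large, each of these $L+1$ conditions fails with probability at most $T^{-5}$. Hence $\PP\{(\mathcal G\cap\mathcal G')^c\}\le T^{-4}$.

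\paragraph{Step 1: properties of the projections.}
On $\mathcal G$, for $j=1,\dots,L$,
\begin{equation}\label{proj}
\|(I-P_j)A\|^2\le25\cdot2^{-j},\qquad
\|Q_jA\|^2\le50\cdot2^{-j},\qquad
2^{-j}\rank(Q_j)\le\|Q_jA\|_F^2 .
\end{equation}
The first bound holds because $\|(I-P_j)\hat B_jV^{-1/2}\|\le2\cdot2^{-j/2}$ by construction. It also holds for $j=0$. The second follows from the first, as $Q_j\preceq I-P_{j-1}$. For the third, every unit vector $y$ in the range of $Q_j$ has $\|y^T\hat B_jV^{-1/2}\|>2\cdot2^{-j/2}$, and so $\|y^TA\|>2^{-j/2}$. Sum the squares over an orthonormal basis of that range.

The first bound at $j=L$, together with $\|B\|\le5$ off $\mathcal G$, gives
\begin{equation}\label{drift}
\E\,B^TP_LB\succeq H-(50/T)V .
\end{equation}
Put $h=\E\|P_LBd\|^2$ and $\rho=q^{-1}\E\sum_j2^{-j}\rank(Q_j)$. The $Q_j$ are mutually orthogonal, so $\sum_j\|Q_jA\|_F^2\le\|A\|_F^2$ and $\sum_j\rank(Q_j)\le p+1$. From \eqref{proj} and \eqref{drift} we obtain
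\begin{equation}\label{hrho}
h\ge\|d\|_H^2-\frac{50}T\|d\|_V^2,\qquad \rho\le\frac{\tr(V^{-1}H)}p+\frac CT .
\end{equation}

\paragraph{Step 2: condition (C2).}
The weight $2^\ell$ cancels the probability of the level. So Jensen's inequality gives $\E\Delta^\circ\succeq\eta\,\E\,B^TP_LB$. On $\mathcal G\cap\mathcal G'$, \eqref{proj} gives
\[
2^\ell\|Q_\ell\hat BV^{-1/2}\|^2\le(\sqrt{50}+1)^2<81 .
\]
Thus $\Delta=\Delta^\circ$ on this event, provided that $\eta\le1/81$. In all cases $\|\Delta^\circ\|\le T\|\hat B\|^2$, and $\hat B$ has a bounded fourth moment. By Cauchy--Schwarz, $\E\|\Delta^\circ-\Delta\|\le CT\cdot T^{-2}$. Together with \eqref{drift}, this proves (C2).

\paragraph{Step 3: condition (C3).}
We have $\sum_j\|Q_jBd\|^2=\|P_LBd\|^2$. Independence of the batches and \eqref{m1} therefore give
\[
\E g^Td=\eta h,\qquad \E d^T\Delta d\le\E d^T\Delta^\circ d\le\eta(h+C\rho).
\]
Next apply \eqref{m2} and \eqref{m1} at each level, with $k=q2^j$ and $q\ge p$:
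\[
\E g^TV^{-1}g\le\eta^2\,\E\sum_{j=1}^L\big(2^j\|Q_jA\|^2+C\big)\Big(\|Q_jBd\|^2+\frac{C\rank(Q_j)}{q2^j}\Big).
\]
On $\mathcal G$ the first factor is at most $C$, by \eqref{proj}. Off $\mathcal G$ the whole sum is at most $CT$. Hence $\E g^TV^{-1}g\le C\eta^2(h+\rho+1/T)$.

For a small absolute constant $\eta$, the left side of (C3) is thus at most $-\frac\eta2h+C\eta(\rho+1/T)$. Substituting \eqref{hrho} and recalling that $\alpha=\eta$ proves (C3). \qed

\end{document}
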